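# On Cancellation and Restricted Isometry for Low CP Rank Tensors of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-one terms of a *canonical polyadic decomposition* (CPD) can be arbitrarily larger than their sum. Ibrahim, Fu and Li exclude such cancellation through a condition number when deriving their *restricted isometry property* (R.I.P.). We ask whether the cancellation can instead be removed by expanding the tensor differently, at a price that depends on the rank alone. Over the complex field it can. Every tensor of CP rank at most $F$ is *exactly* a sum of rank-one tensors whose norms total at most $\exp(O(\log^4F))$ times its own, whatever its order, size and conditioning. The standard bound is $F^{(N-1)/2}$ at order $N$. Consequently, for any sensing map, R.I.P. at rank two implies R.I.P. at rank $F$ with an order-independent loss. The theorem only needs all unfoldings to have rank at most $F$, and in that generality no polynomial bound holds. With real terms the answer is negative, and we find the exact growth rate in $N$.

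## 1 Introduction

In compressive sensing, a structured signal is to be identified from a few linear measurements. The usual guarantee is that the sensing map nearly preserves the norm of every signal in the model.

For sparse vectors and low-rank matrices, this property can be checked on pairs of atoms. Let $\delta_F$ be the R.I.P. constant at sparsity or rank $F$. Then $\delta_F\le F\delta_2$ for every sensing map; see [3] for vectors. The reason is that a signal of unit norm splits into $F$ orthogonal atoms, whose norms total at most $\sqrt F$.

For tensors this argument breaks down. Already at rank two, the terms of a CPD can diverge while their sum stays bounded [5]. Ibrahim, Fu and Li [1] therefore introduce a condition number $\kappa$ for the latent factors, and prove R.I.P. for subgaussian maps on tensors with bounded $\kappa$. However, a recovery argument needs R.I.P. on *differences* of candidate solutions. The difference of two nearby well-conditioned tensors is a typical source of cancellation.

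In this work, we ask whether cancellation belongs to the tensor or only to its shortest expansion. We show that a longer expansion with complex terms always reduces it to a level that is quasi-polynomial in the rank and independent of everything else. This gives a tensor counterpart of $\delta_F\le F\delta_2$.

## 2 Problem Statement and Background

### 2.1 Tensor Preliminaries

Let $\mathcal H_n=\mathbb C^{I_n}$. For $S\subseteq[N]=\{1,\dots,N\}$, let $\mathcal H_S=\bigotimes_{n\in S}\mathcal H_n$, with $\mathcal H_\emptyset=\mathbb C$. A tensor $X\in\mathcal H_{[N]}$ has CP rank at most $F$ if
$$X=\sum_{f=1}^F A_{(1)}(:,f)\otimes\cdots\otimes A_{(N)}(:,f).\tag{1}$$
For $T\in\mathcal H_S$, the *contraction* of $X$ with $T$ is $X[T]=\sum_{i_S}T(i_S)X(i_S,:)\in\mathcal H_{S^c}$.

We write $\|X\|$ for the Frobenius norm. The *nuclear norm* $\|X\|_*$ is the minimum of $\sum_j\|X_j\|$ over all expansions $X=\sum_jX_j$ into complex rank-one tensors. Its dual is the *spectral norm* $\|X\|_\sigma$, the maximum of $|X[T]|$ over rank-one $T$ of unit norm [6].

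The *unfolding* of $X$ at $S$ is the matrix whose rows are indexed by the modes in $S$ and whose columns are indexed by the other modes. Its column space is $\mathcal V_S(X)=\{X[T]:T\in\mathcal H_{S^c}\}$.

**Definition 1.** $\mathcal U_F$ is the class of tensors, of any order and size, such that $\dim\mathcal V_S(X)\le F$ for every $S$.

This class contains all tensors of CP rank at most $F$ and their limits. We use three elementary facts.

* **(P1)** $\mathcal U_F$ is closed under contraction, under merging modes, and under applying a linear map to a mode. Also, $\mathcal V_S(X[T])\subseteq\mathcal V_S(X)$.
* **(P2)** If $X\in\mathcal U_F$ has order $N\ge1$, then $\|X\|_*\le F^{(N-1)/2}\|X\|$. To see this, expand $N-1$ modes in orthonormal bases of the spaces $\mathcal V_{\{n\}}(X)$.
* **(P3)** $\mathcal V_S(X)$ has a basis $(V_i)$ with dual tensors $T_i\in\mathcal H_S$ such that $\|V_i\|_*=\|T_i\|_\sigma=1$ and $V_i[T_j]=\delta_{ij}$. This follows from Auerbach's lemma and the Hahn–Banach theorem. In particular, $X=\sum_iV_i\otimes X[T_i]$.

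Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

### 2.2 The Cancellation Problem

The condition number in [1] is
$$\kappa(X)=\frac{\prod_n\sigma_{\max}(A_{(n)})}{\sigma_{\min}(\odot_nA_{(n)})},$$
where $\odot$ is the Khatri–Rao product. Since $\|X\|\ge\sqrt F\,\sigma_{\min}(\odot_nA_{(n)})$, the norms of the terms in (1) total at most $\kappa(X)\sqrt F\|X\|$. Hence
$$\|X\|_*\le\kappa(X)\sqrt F\,\|X\|.\tag{2}$$
Bound (2) deteriorates with the conditioning, and (P2) deteriorates exponentially with the order.

> **Question.** Is $\|X\|_*\le\Lambda(F)\|X\|$ for all tensors of CP rank at most $F$, with $\Lambda$ a function of $F$ alone?

### 2.3 Related Work

#### 2.3.1 R.I.P. for CP Tensors

Zhang and Kileel [2] bound the covering number of low CP rank tensors without any condition number. This removes $\kappa$ for suitable *random* maps. Our implication between R.I.P. constants holds for every map. It does not lower their measurement counts.

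#### 2.3.2 Comparison of Tensor Norms

Extremal norm ratios over a whole tensor space are studied in [8, 17]. Derksen [7] computes the nuclear norms of several structured tensors, including the determinant.

Two order-independent results are close to our question. Eisenmann and Uschmajew [9] prove $\|X\|\le\sqrt e\,\|X\|_\sigma$ for real tensors of rank two. Such a bound supplies one well-correlated rank-one term. It does not supply an exact expansion, and Section 4 shows that the real nuclear norm bound fails even at rank two. Hartz, Richter and Shalit [10] prove a von Neumann inequality for commuting row contractive matrices, uniformly in the degree. It is normalized by the row norm of the matrices, and its constant is at least exponential in their size.

#### 2.3.3 Proof Techniques

We adapt several known devices: lowering entropy by measuring subsystems [11], color coding [12], and entropic independence [15]. Appendix C uses a contraction lemma in the style of Draisma and Kuttler [13] and a commutation argument going back to Strassen [14].

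## 3 Main Result

### 3.1 Recoverability under Rank-Two R.I.P.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $F\ge2$ and all $X\in\mathcal U_F$,*
$$\|X\|_*\le\Lambda(F)\,\|X\|,\qquad\Lambda(F)=\exp(C\log^4F).$$
*In particular, this holds for every tensor of CP rank at most $F$.*

For the application, let $\mathcal A(X)=\Phi\,\mathrm{vec}(X)$, where $\Phi$ is any real or complex matrix.

**Definition 2.** $\delta_F$ is the least $\delta$ such that $\big|\|\mathcal A(X)\|^2-\|X\|^2\big|\le\delta\|X\|^2$ for all complex tensors of CP rank at most $F$.

**Theorem 2.** *For every $\mathcal A$ and $F\ge2$, we have $\delta_F\le\Lambda(F)^2\delta_2$. Moreover, let $y=\mathcal A(X_\natural)$, where $X_\natural$ has CP rank at most $F$.*

*(a) If $\delta_2<\Lambda(2F)^{-2}$, then $X_\natural$ is the only minimizer of $\|y-\mathcal A(X)\|$ among tensors of CP rank at most $F$.*

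*(b) Every minimizer $\hat X$ of $\|X\|_*$ subject to $\mathcal A(X)=y$ satisfies $\|\hat X-X_\natural\|\le2\Lambda(F)\sqrt{\delta_2}\,\|X_\natural\|$.*

*Proof:* Let $q(X,Y)=\langle\mathcal A(X),\mathcal A(Y)\rangle-\langle X,Y\rangle$. Take rank-one tensors $X,Y$ of unit norm, with phases chosen so that $q(X,Y)\ge0$. Then
$$4q(X,Y)=q(X+Y,X+Y)-q(X-Y,X-Y)\le4\delta_2 .$$
Expanding any tensor $Z$ into rank-one terms gives $|q(Z,Z)|\le\delta_2\|Z\|_*^2$. Theorem 1 now yields the first claim.

In (a) we get $\delta_{2F}<1$. So no nonzero difference of two feasible tensors lies in the kernel of $\mathcal A$, as in [1, 4]. In (b), $Z=\hat X-X_\natural$ satisfies $\|Z\|^2=|q(Z,Z)|$ and $\|Z\|_*\le2\|X_\natural\|_*$. $\square$

### 3.2 Proof of Theorem 1

We may assume $F\ge3$. Put $u=\log F\ge1$.

A *reference* is a choice of unit vectors $\phi_n\in\mathcal H_n$. Let $Q_n=I-\phi_n\phi_n^H$ act on mode $n$. Every tensor has the orthogonal decomposition
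$$X=\sum_{J\subseteq[N]}X_J,\qquad X_J=\prod_{n\in J}Q_n\prod_{n\notin J}(I-Q_n)\,X .$$
We call $X_{(k)}=\sum_{|J|=k}X_J$ its part of *weight* $k$. Define
$$D_z^S=\prod_{n\in S}(I-Q_n+zQ_n),$$
and omit $S$ when it consists of all modes. Thus $D_zX=\sum_kz^kX_{(k)}$. These operators preserve $\mathcal U_F$, by (P1).

The first step bounds the nuclear norm at the cost of a constant factor per unit of weight.

**Proposition 1.** *For every $X\in\mathcal U_F$ and every reference, $\|X\|_*\le e^{Cu^3}\|D_{60}X\|$.*

The second step brings that factor arbitrarily close to one.

**Proposition 2.** *For every $X\in\mathcal U_F$, every reference and $0<\theta\le1$,*
$$\|X\|_*\le(e/\theta)^{Cu^3}\,\|D_{e^\theta}X\| .$$

The third step finds references for which the weight is polynomial in $F$.

**Proposition 3.** *Let $X\in\mathcal U_F$ and $\theta=F^{-9}$. There is a set $E$ of at most $F^2+2F$ modes with the following property. Every $Y\in\mathcal V_{E^c}(X)$ is a sum of tensors $Y_c\in\mathcal U_{F^2}$, each with its own reference, such that*
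$$\sum_c\|D_{e^\theta}Y_c\|\le e^2\sqrt{2F}\,\|Y\| .$$

The three proofs are in the appendices.

To deduce the theorem, take the SVD $X=\sum_{j\le F}\sigma_jW_j\otimes Y_j$ of the unfolding at $E$. Here $W_j\in\mathcal V_E(X)$ and $Y_j\in\mathcal V_{E^c}(X)$ have unit norm.

Each $W_j$ lies in $\mathcal U_F$ and has order at most $F^2+2F$. With $\theta=1/(F^2+2F)$ we have $\|D_{e^\theta}W_j\|\le e$, so Proposition 2 gives $\|W_j\|_*\le e^{Cu^4}$. Proposition 3, followed by Proposition 2 for $\mathcal U_{F^2}$, gives $\|Y_j\|_*\le e^{Cu^4}$. Finally, $\sum_j\sigma_j\le\sqrt F\|X\|$. $\square$

## 4 Analytical Validation

We test the form of Theorem 1 on explicit tensors. First, its growth in $F$ cannot be polynomial.

**Proposition 4.** *On $\mathcal U_F$, the supremum of $\|X\|_*/\|X\|$ is at least $F^{\Omega(\log\log F)}$.*

*Proof:* Let $X$ be the determinant, viewed as a tensor of order $k$ with modes $\mathbb C^k$ (cf. [7]). Its unfolding at $S$ has rank $\binom k{|S|}\le2^k$. We have $\|X\|^2=k!$, and $\|X\|_\sigma=1$ by Hadamard's inequality. By duality, $\|X\|_*/\|X\|\ge\sqrt{k!}$. Take $k=\lfloor\log_2F\rfloor$. $\square$

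Second, complex terms are needed even for real tensors. Let $\|\cdot\|_{*,\mathbb R}$ be the nuclear norm with real terms. Let $\rho(F,N)$ be the supremum of $\|X\|_{*,\mathbb R}^2/\|X\|^2$ over real tensors of order $N$ and real CP rank at most $F$.

**Proposition 5.** *We have*
$$\binom N{F-1}\le\rho(F,N)\le\binom{N+F-2}{F-1}.$$
*Thus $\rho(F,N)\sim N^{F-1}/(F-1)!$ for fixed $F$. Moreover, if Definition 2 is restricted to real ranks, there are maps with $\delta_2=O(N^{-1/2})$ and $\delta_3\ge1$.*

*Proof:* We claim that $X$ is a sum of at most $\binom{N+F-2}{F-1}$ mutually orthogonal real rank-one tensors, which gives the upper bound. This is clear for $N=1$. Otherwise, expand mode 1 in the orthonormal basis given by a QR factorization of $A_{(1)}$. The $i$th slice has rank at most $F-i+1$. The claim follows by induction, because $\sum_{j=1}^F\binom{N+j-3}{j-1}=\binom{N+F-2}{F-1}$.

For the lower bound, let $k=F-1\le N$, and let $X$ be the coefficient of $t^k$ in $(e_0+te_1)^{\otimes N}$. By finite differences, $X$ is a limit of real tensors of rank at most $F$. The tensor $T=\mathrm{Re}\big(\mathrm i^{-k}(e_0+\mathrm ie_1)^{\otimes N}\big)$ has modulus at most one on real rank-one tensors of unit norm. Hence $\|X\|_{*,\mathbb R}\ge X[T]=\binom Nk=\|X\|^2$.

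Finally, take $k=2$ and $\mathcal A(Z)=Z-(Z[T]/X[T])\,X$. If $Z$ has real rank at most two, the upper bound gives $|Z[T]|\le\sqrt N\|Z\|$. So $\|\mathcal A(Z)-Z\|\le\sqrt{2/(N-1)}\,\|Z\|$. On the other hand, $\mathcal A(X)=0$, which forces $\delta_3\ge1$ by continuity. $\square$

## 5 Conclusion

Cancellation in a CPD can always be reduced to a quasi-polynomial function of the rank by an exact expansion with complex terms. As a result, R.I.P. for CP tensors is controlled by pairs of rank-one tensors, uniformly in the order and the conditioning.

For $\mathcal U_F$, the best constant lies between $\exp(\Omega(\log F\log\log F))$ and $\exp(O(\log^4F))$. We do not know whether it is polynomial under the stronger hypothesis of CP rank at most $F$. The proof does not give an efficient algorithm for finding the expansion.

## Appendix A. Proof of Proposition 1

Let $H$ denote Shannon or von Neumann entropy, and let $\|\cdot\|_1$ be the matrix trace norm. We use two standard inequalities for positive semidefinite matrices of trace one [16]. The first, for a random such matrix $\rho$, follows from the quantum Pinsker inequality. The second is due to Fuchs and van de Graaf.
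$$H(\mathbb E\rho)-\mathbb EH(\rho)\ge\tfrac12\mathbb E\|\rho-\mathbb E\rho\|_1^2,\tag{3}$$
$$\|\rho^{1/2}\sigma^{1/2}\|_1\ge1-\tfrac12\|\rho-\sigma\|_1.\tag{4}$$

A *family* $\mathbf Y=(Y_\alpha)$ is a finite list of tensors, each on some subset of the modes $[N]$. We set $\|\mathbf Y\|^2=\sum_\alpha\|Y_\alpha\|^2$. Its unfolding at $S$ is the block-diagonal matrix formed by the unfoldings of its members.

For $\|\mathbf Y\|=1$, let $\Psi(\mathbf Y)$ be the average of $H(ZZ^H)$ over all $S\subseteq[N]$, where $Z$ is the unfolding at $S$. With $w_\alpha=\|Y_\alpha\|^2$, we have
$$\Psi(\mathbf Y)=H(w)+\sum_\alpha w_\alpha\Psi(Y_\alpha/\|Y_\alpha\|).\tag{5}$$
A single tensor of unit norm in $\mathcal U_F$ has $0\le\Psi\le u$.

**Lemma 1.** *Let $\mathbf Y$ be a family of unit norm whose members all have mode $n$. Let $\mathbf Y=\sum_i\sqrt{\lambda_i}\,v_i\otimes\mathbf Z_i$ be its SVD along that mode, with $\lambda_1\ge\lambda_2\ge\dots>0$. There is a finitely valued random vector $g\in\mathcal H_n$ such that:*

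*(a) $\|\mathbf Y[g]\|=1$ always, $\mathbb E\|Y_\alpha[g]\|^2=\|Y_\alpha\|^2$ for all $\alpha$, and $\mathbb E\|Z[g]\|^2\le\|Z\|^2$ for every tensor $Z$ having mode $n$;*

*(b) $\mathbb E\log\|g\|\le H(\lambda)$;*

*(c) $\mathbb E\Psi(\mathbf Y[g])\le\Psi(\mathbf Y)-(1-\lambda_1)/18$.*

*Proof:* Put $\gamma_i=\bar v_i/\sqrt{\lambda_i}$, so that $\mathbf Y[\gamma_i]=\mathbf Z_i$. Draw $i$ and $j$ independently from the distribution $\lambda$. If $i=j$, let $g=\gamma_i$. Otherwise, choose $g$ uniformly among the six vectors
$$\gamma_i,\qquad\gamma_j,\qquad(\gamma_i+\omega\gamma_j)/\sqrt2\quad(\omega^4=1).$$
Then $\mathbb Egg^H=\sum_i\bar v_i\bar v_i^H$, and (a) follows. Part (b) follows from $\|g\|^2\le1/(\lambda_i\lambda_j)$.

For (c), fix a bipartition of the modes other than $n$. Let $Z$ and $Z_i$ be the unfoldings of $\mathbf Y[g]$ and $\mathbf Z_i$. Placing mode $n$ on either side gives two unfoldings of $\mathbf Y$, with entropies $H(\mathbb EZZ^H)$ and $H(\mathbb EZ^HZ)$.

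Condition on a pair $i\ne j$. Let $\chi_L$ and $\chi_R$ be the left side of (3) for $ZZ^H$ and for $Z^HZ$, respectively. Put
$$d_L=\tfrac12\|Z_iZ_i^H-Z_jZ_j^H\|_1,\qquad d_R=\tfrac12\|Z_i^HZ_i-Z_j^HZ_j\|_1,$$
and write $Z_iZ_j^H=K+\mathrm iK'$ with $K,K'$ Hermitian. The six deviations of $ZZ^H$ from its conditional mean have trace norms $d_L$, $\|K\|_1$ and $\|K'\|_1$, each occurring twice. By polar decomposition and (4),
$$\|K\|_1+\|K'\|_1\ge\|Z_iZ_j^H\|_1=\|(Z_i^HZ_i)^{1/2}(Z_j^HZ_j)^{1/2}\|_1\ge1-d_R .$$
So (3) gives $\chi_L\ge\frac16\big(d_L^2+\frac12(1-d_R)^2\big)$, and the same holds with $L$ and $R$ exchanged. Since $d^2+\frac12(1-d)^2\ge\frac13$, we obtain $\frac12(\chi_L+\chi_R)\ge\frac1{18}$.

Now $\Pr(i\ne j)\ge1-\lambda_1$. Removing the conditioning by concavity of $H$,
$$\tfrac12H(\mathbb EZZ^H)+\tfrac12H(\mathbb EZ^HZ)-\mathbb EH(ZZ^H)\ge(1-\lambda_1)/18 .$$
Averaging over the bipartitions proves (c). $\square$

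**Lemma 2.** *If $X\in\mathcal U_F$ has order $k$, then $\|X\|\le2^ke^{18u^2}\|X\|_\sigma$.*

*Proof:* For $\|X\|=1$, we show by induction on $k$ that
$$-\log\|X\|_\sigma\le k\log2+18u\,\Psi(X).$$
The case $k=0$ is trivial. Otherwise, apply Lemma 1 to one mode, and note that $\|X\|_\sigma\ge\|X[g]\|_\sigma/\|g\|$. At most $F$ of the $\lambda_i$ are positive, so $H(\lambda)\le\log2+(1-\lambda_1)u$. Apply the induction hypothesis to $X[g]$ and take expectations. The term $(1-\lambda_1)u$ from (b) cancels against the decrease in (c). $\square$

**Lemma 3.** *If $X\in\mathcal U_F$ has order $k$, then $\|X\|_*\le(4e)^ke^{Cu^3}\|X\|$.*

*Proof:* Let $L=\lceil u\rceil$. Split the modes into $m=\lceil k/L\rceil$ groups $S_j$ of size at most $L$. Applying (P3) to every group gives
$$\|X\|_*\le F^m\max\big\{|X[T_1\otimes\cdots\otimes T_m]|:\ T_j\in\mathcal H_{S_j},\ \|T_j\|_\sigma\le1\big\}.$$

Fix such $T_j$. We show how to remove one mode from every nonempty group at once. In each such group, pick $n_j\in S_j$ and merge $S_j\setminus\{n_j\}$ into one mode, which is one-dimensional if that set is empty. To the merged mode apply the linear map $y\mapsto T_j[y]\in\mathcal H_{n_j}$. Empty groups only contribute scalars of modulus at most one, and we ignore them.

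The result is a tensor $\tilde X\in\mathcal U_F$ of order at most $2m$. Its unfolding at the modes $n_j$ is a square matrix of rank at most $F$, whose trace is $X[\bigotimes_jT_j]$. By Lemma 2,
$$\Big|X\big[\textstyle\bigotimes_jT_j\big]\Big|\le\sqrt F\,\|\tilde X\|\le\sqrt F\,4^me^{18u^2}\|\tilde X\|_\sigma .$$
For suitable unit vectors $v_j,w_j\in\mathcal H_{n_j}$,
$$\|\tilde X\|_\sigma=\Big|X'\big[\textstyle\bigotimes_jT_j'\big]\Big|,\qquad X'=X\big[\textstyle\bigotimes_jv_j\big],\quad T_j'=T_j[w_j].$$
Here $X'\in\mathcal U_F$, $\|X'\|\le\|X\|$ and $\|T'_j\|_\sigma\le1$, so the step can be repeated. After $L$ steps no modes remain. Therefore
$$\|X\|_*\le F^m\big(\sqrt F\,4^me^{18u^2}\big)^L\|X\|.$$
It remains to use $F^m\le Fe^k$ and $mL\le k+L$. $\square$

We now pass from order $k$ to weight $k$. A tensor of unit norm and weight one has the form $\sum_nw_n\otimes\bigotimes_{l\ne n}\phi_l$, with $w_n\perp\phi_n$ and $\sum_n\|w_n\|^2=1$. It is the average of $e^{-\mathrm i\alpha}\bigotimes_n(\phi_n+e^{\mathrm i\alpha}w_n)$ over $\alpha\in[0,2\pi]$. Its nuclear norm is therefore at most $\prod_n(1+\|w_n\|^2)^{1/2}\le\sqrt e$.

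Fix $k\ge1$, and color the modes independently and uniformly with $k$ colors. Let $Z$ be the projection of $X$ onto the tensors having weight one in every color class. With $p=k!/k^k\ge e^{-k}$,
$$\mathbb EZ=pX_{(k)},\qquad\mathbb E\|Z\|^2=p\|X_{(k)}\|^2 .$$
By (P1), $Z$ can be viewed as a tensor of order $k$ in $\mathcal U_F$, whose modes are the $k$ weight-one spaces. Lemma 3 and the previous paragraph give $\|Z\|_*\le e^{k/2}(4e)^ke^{Cu^3}\|Z\|$ for the nuclear norm in the original modes. Hence
$$\|X_{(k)}\|_*\le p^{-1}\mathbb E\|Z\|_*\le(4e^2)^ke^{Cu^3}\|X_{(k)}\|\le2^{-k}e^{Cu^3}\|D_{60}X\| .$$
The final bound also holds for $k=0$. Summing over $k$ proves Proposition 1. $\square$

## Appendix B. Proof of Proposition 2

The main step shows that a random block containing a fixed fraction of the modes can be expanded cheaply. For $B\subseteq[N]$, put
$$\Gamma(B)=\max\{\|X[T]\|:\ T\in\mathcal H_B,\ \|T\|_\sigma\le1\}.$$

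**Lemma 4.** *Let $X\in\mathcal U_F$ have unit norm and order $N\ge10^4$. Let $B$ be a uniformly random set of $b=\lfloor N/10^4\rfloor$ modes. Then $\mathbb E\log\Gamma(B)\le Cu^3$.*

*Proof:* For each $B$, choose a maximizer $T^B$ and put $Y^B=X[T^B]/\Gamma(B)$. We will construct a reference, without knowledge of $B$, for which a contraction of $Y^B$ has small weight.

*Step 1: a random process.* After drawing $B$, we generate modes $n_1,n_2,\dots$ and vectors $g_t\in\mathcal H_{n_t}$. The *record* at time $t$ is $R_t=(n_1,g_1,\dots,n_t,g_t)$. Put
$$U_t=[N]\setminus\{n_1,\dots,n_t\},\qquad m_t=N-b-t,$$
$$X_t=X[g_1\otimes\cdots\otimes g_t],\qquad Y_t^B=Y^B[g_1\otimes\cdots\otimes g_t].$$

For each $n\in U_t$, consider the family of all $Y_t^{B'}$ with $B'\subseteq U_t\setminus\{n\}$ and $|B'|=b$. Normalize it and apply Lemma 1 at mode $n$. This gives a distribution for $g$ and a leading singular vector $v_1$, which we take as $\phi_n$. If the family vanishes, take $g=0$ and any $\phi_n$. These choices depend only on $R_t$ and $n$. In particular, $R_t$ determines a reference on all of $U_t$.

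Now draw $n_{t+1}$ uniformly from $U_t\setminus B$, and draw $g_{t+1}$ from the corresponding distribution. Run the process for $s=\lceil N/2\rceil$ steps, and call its law $\mathbb P_0$. Under $\mathbb P_0$, given $R_t$, the set $B$ is uniform among the $b$-subsets of $U_t$.

By Lemma 1(a), $L_t=\|Y_t^B\|^2$ is a martingale with $L_0=1$. Let $\mathbb P=L_s\mathbb P_0$, with expectation $\mathbb E$, and let $\hat Y_t=Y_t^B/\|Y_t^B\|$. The following hold under $\mathbb P$.

* $B$ is uniform, and $n_{t+1}$ is uniform in $U_t\setminus B$ given $(B,R_t)$.
* Given $R_t$, or given $(R_t,n_{t+1})$, each admissible $B$ has probability proportional to $\|Y_t^B\|^2$.
* Given $(R_t,n_{t+1})$, the law of $g_{t+1}$ is unchanged, because every outcome preserves the norm of the family.

*Step 2: the record reveals little about $B$.* Let $K_t$ be the expected Kullback–Leibler divergence of the law of $B$ given $R_t$ from the uniform law on $b$-subsets of $U_t$. Then $K_t=\mathbb E\log(L_t/\bar L_t)$, where $\bar L_t=\mathbb E_0[L_t\mid R_t]$.

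Take an orthonormal basis $(V_i)$ of $\mathcal V_{\{n_1,\dots,n_t\}}(X)$, and put $G_t=\sum_i|V_i[g_1\otimes\cdots\otimes g_t]|^2$. This is a function of $R_t$. By (P1) and Cauchy–Schwarz, $L_t\le G_t$. Conditioning on $n_1,\dots,n_t$ and using Lemma 1(a) repeatedly gives $\mathbb E_0G_t\le F$. By Jensen's inequality,
$$K_t\le\log\mathbb E(G_t/\bar L_t)\le\log\mathbb E_0G_t\le u.\tag{6}$$

Define $K_t'$ like $K_t$, but given $(R_t,n_{t+1})$ and relative to $U_t\setminus\{n_{t+1}\}$. We claim that
$$K_t'\ge K_t-K_t/m_t.\tag{7}$$
Fix $R_t$. Let $\mu$ and $q$ be the conditional laws of $B$ and $n_{t+1}$, and let $\mu_0$ and $q_0$ be their uniform counterparts. The variational inequality for relative entropy gives
$$m_t\,\mathrm{KL}(q\|q_0)=\mathbb E_\mu\sum_{n\in U_t\setminus B}\log(|U_t|q_n)\le\mathrm{KL}(\mu\|\mu_0)+\log\mathbb E_{\mu_0}\prod_{n\in U_t\setminus B}|U_t|q_n .$$
The numbers $|U_t|q_n$ have mean one, so the last expectation is at most one by Maclaurin's inequality. The chain rule gives $K_t-K_t'=\mathbb E\,\mathrm{KL}(q\|q_0)$, and (7) follows.

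*Step 3: at some time the weight is small.* Using the reference determined by $R_t$, put
$$\nu_t=\mathbb E\sum_{n\in U_t\setminus B}\|Q_n\hat Y_t\|^2,\qquad\psi_t=\mathbb E\Psi(\hat Y_t).$$
For the family used at step $t+1$, we have $\mathbb E(1-\lambda_1)=\mathbb E\|Q_{n_{t+1}}\hat Y_t\|^2=\nu_t/m_t$.

In (5), the term $H(w)$ is the conditional entropy of $B$. Observing $g_{t+1}$ lowers its expectation by $K_{t+1}-K_t'$. Thus Lemma 1(c), (6) and (7) give
$$\frac{\nu_t}{18m_t}\le K_{t+1}-K_t+\frac u{m_t}+\psi_t-\psi_{t+1}.$$
Summing yields $\sum_{t<s}(\nu_t-18u)/m_t\le36u$. Since $\sum_{t<s}1/m_t\ge\frac12$, some $t<s$ satisfies $\nu_t\le90u$. Fix this $t$.

*Step 4: averaging over $B$.* Let $Z\in\mathcal U_F$ have modes $U_t$. Applying Proposition 1 to $Z[y]$, for all $y\in\mathcal H_{U_t\setminus B}$ of unit norm, shows that $\|Z[T^B]\|\le e^{Cu^3}\|D_{60}^BZ\|$. With $Z=D_{1/2}^{U_t\setminus B}X_t$, this reads
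$$\Gamma(B)^2\,\|D_{1/2}Y_t^B\|^2\le e^{Cu^3}\sum_{J\subseteq U_t}4^{-|J|}\,14400^{|J\cap B|}\,\|(X_t)_J\|^2.\tag{8}$$

We take $\mathbb E_0$ of both sides. Given $R_t$, the tensors $(X_t)_J$ are fixed and $B$ is uniform. Since $|U_t|\ge N/2$, any $j$ given modes all lie in $B$ with probability at most $5000^{-j}$. Expanding the product below gives
$$\mathbb E_0\Big[\prod_{n\in J}(1+14399\cdot1_{n\in B})\ \Big|\ R_t\Big]\le\Big(1+\frac{14399}{5000}\Big)^{|J|}\le4^{|J|}.$$
So the right side of (8) has expectation at most $e^{Cu^3}\mathbb E_0\|X_t\|^2\le e^{Cu^3}$.

The left side has expectation $\mathbb E\big[\Gamma(B)^2\|D_{1/2}\hat Y_t\|^2\big]$. Since $\nu_t$ is the mean weight of $\hat Y_t$, Jensen's inequality bounds this below by $\exp(2\,\mathbb E\log\Gamma(B)-\nu_t\log4)$. The lemma follows from $\nu_t\le90u$. $\square$

Let $\beta(\theta)$ be the supremum of $\|D_{e^{-\theta}}X\|_*$ over all $X\in\mathcal U_F$ of unit norm and all references. Then $\beta\ge1$. For fixed $X$, this norm is nonincreasing in $\theta$, because $D_z$ has operator norm at most one on each mode when $0\le z\le1$. Proposition 1 gives $\beta(5)\le e^{Cu^3}$. We claim that, with $p=1/20000$,
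$$\beta((1-p)\theta)\le e^{Cu^3}\beta(\theta)\qquad(\theta>0).\tag{9}$$

Tensors of order $N<10^4$ satisfy the required bound by (P2). For larger $N$, consider the function
$$(\theta_1,\dots,\theta_N)\longmapsto\log\Big\|\prod_nD^{\{n\}}_{e^{-\theta_n}}X\Big\|_* .$$
Imaginary shifts of the $\theta_n$ act by unitary maps on single modes, and these preserve the nuclear norm. By Hadamard's three-lines theorem, the function is therefore convex.

With $B$ as in Lemma 4, the vector $\theta1_{B^c}$ has mean $(1-b/N)\theta$ in every coordinate, and $b/N\ge p$. Monotonicity and convexity give
$$\log\|D_{e^{-(1-p)\theta}}X\|_*\le\mathbb E\log\|D^{B^c}_{e^{-\theta}}X\|_* .$$
By (P3) at $B$,
$$\|D^{B^c}_{e^{-\theta}}X\|_*\le\sum_i\big\|D_{e^{-\theta}}(X[T_i])\big\|_*\le F\,\beta(\theta)\,\Gamma(B).$$
Lemma 4 now proves (9).

Starting from $\theta=5$ and iterating (9) gives $\beta(\theta)\le(e/\theta)^{Cu^3}$ for $0<\theta\le1$. Applying this bound to $D_{e^\theta}X\in\mathcal U_F$ proves Proposition 2. $\square$

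## Appendix C. Proof of Proposition 3

We may assume $X\neq0$. We first show that, apart from a few modes, $X$ is generated by commuting matrices.

**Lemma 5.** *There are an integer $r\le F$, a set $E$ of at most $F^2+2F$ modes, and linear maps $M_n:\mathcal H_n\to\mathbb C^{r\times r}$ for $n\notin E$, with the following properties. All the matrices $M_n(v)$ commute. For every $Y\in\mathcal V_{E^c}(X)$ there is a matrix $Z$ such that*
$$Y\Big[\bigotimes_{n\notin E}v_n\Big]=\operatorname{tr}\Big(Z\prod_{n\notin E}M_n(v_n)\Big).\tag{10}$$

*Proof:* Let $r$ be the largest rank of an unfolding of $X$, attained at $S$.

We first find a set $E_1\subseteq S$ of fewer than $r$ modes, and vectors $v_n^0$ for $n\in S\setminus E_1$, such that contraction with these vectors is injective on $\mathcal V_S(X)$. Choose real numbers $w_{n,i}$ for which the scores $\sum_{n\in S}w_{n,i_n}$ of all multi-indices are distinct. By Gaussian elimination, $\mathcal V_S(X)$ has a basis whose highest-scoring nonzero entries occur at $r$ distinct multi-indices. A greedy choice gives at most $r-1$ modes that distinguish these multi-indices. Call this set $E_1$.

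Apply $\operatorname{diag}(\tau^{w_{n,i}})_i$ to each mode $n\in S$ and let $\tau\to\infty$. After rescaling, the basis tensors converge to the corresponding coordinate tensors. These remain linearly independent when the indices outside $E_1$ are summed out. Hence $v_n^0=(\tau^{w_{n,i}})_i$ works for large $\tau$.

Choose $E_2\subseteq S^c$ in the same way, and let $U=[N]\setminus(E_1\cup E_2)$. Put
$$M(v)=X\Big[\bigotimes_{n\in U}v_n\Big]\in\mathcal V_{E_1}(X)\otimes\mathcal V_{E_2}(X).$$
Then $M(v^0)$ has rank $r$. By maximality of $r$, both spaces have dimension exactly $r$. Choose bases in which $M(v^0)=I$.

For any partition $U=U'\sqcup U''$, the block matrix
$$\begin{bmatrix}I&M(v^0_{U'},v_{U''})\\ M(v_{U'},v^0_{U''})&M(v_{U'},v_{U''})\end{bmatrix}$$
factors through the unfolding of $X$ at $E_1\cup U'$. Its rank is thus at most $r$, and its Schur complement vanishes:
$$M(v_{U'},v_{U''})=M(v_{U'},v^0_{U''})\,M(v^0_{U'},v_{U''}).$$
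Set $M_n(v_n)=M(v_n,v^0_{U\setminus\{n\}})$. It follows that $M(v)=\prod_{n\in U}M_n(v_n)$ in any order, and that matrices from different modes commute.

Choose a set $E_3\subseteq U$ of at most $r^2$ modes whose matrices span all the $M_n(v)$. A matrix from a mode outside $E_3$ commutes with this whole span. So $E=E_1\cup E_2\cup E_3$ has the stated properties. $\square$

*Clusters.* In the rest of the proof, all modes lie outside $E$. Decompose $\mathbb C^r$ into the joint generalized eigenspaces of the $M_n(v)$, and make the matrices simultaneously upper triangular on each. The $f$th diagonal entry of $M_n(v)$ is a fixed multiple of $a_{nf}^Tv$ for some unit vector $a_{nf}$. We use the same vectors for all $f$ in one generalized eigenspace. Define a pseudometric on $\{1,\dots,r\}$ by
$$\Delta(f,h)^2=\sum_n\big(1-|a_{nf}^Ha_{nh}|^2\big)=\tfrac12\sum_n\|a_{nf}a_{nf}^H-a_{nh}a_{nh}^H\|^2 .$$

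Join $f$ and $h$ when $\Delta(f,h)\le F^2$, and call the connected components *clusters*. Each cluster has diameter at most $F^3$. The matrices are block diagonal with respect to the clusters, so (10) splits as $Y=\sum_cY_c$. Each $Y_c$ again has the form (10), and commutativity shows that $Y_c\in\mathcal U_{F^2}$.

Fix a cluster $c$ and a partition of the modes into sets $S_f$, $f\in c$. Let $\Pi_f$ be the orthogonal projection that applies $a_{nf}a_{nf}^H$ to every mode $n\in S_f$. Then
$$\prod_{f\in c}(I-\Pi_f)\,Y_c=0.\tag{11}$$
To see this, group the matrix factors in (10) according to the sets $S_f$. The operator $I-\Pi_f$ annihilates the $(f,f)$ entry of the $f$th group. A product $K_1\cdots K_m$ of upper triangular $m\times m$ matrices with $(K_f)_{ff}=0$ is zero, which gives (11).

*Different clusters are nearly orthogonal.* Let $c\ne c'$. Assign each mode independently to a uniformly random cell of the array $c\times c'$. The rows define projections $\Pi_f$ for $c$, and the columns define projections $\Pi'_h$ for $c'$.

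By (11), $Y_c$ is the orthogonal sum of the tensors $\Pi_f\prod_{i\in c,\,i<f}(I-\Pi_i)Y_c$. The same holds for $Y_{c'}$. By Cauchy–Schwarz,
$$|\langle Y_c,Y_{c'}\rangle|^2\le\|Y_c\|^2\|Y_{c'}\|^2\sum_{f,h}\|\Pi_f\Pi_h'\|_{\rm op}^2 .$$
Here $\|\Pi_f\Pi'_h\|_{\rm op}^2$ is the product of $|a_{nf}^Ha_{nh}|^2$ over the modes in the cell $(f,h)$. Its expectation is at most
$$\exp\big(-\Delta(f,h)^2/F^2\big)\le e^{-F^2}\le1/(4F^4).$$
Hence $|\langle Y_c,Y_{c'}\rangle|\le\|Y_c\|\|Y_{c'}\|/(2F)$. There are at most $F$ clusters, so
$$\|Y\|^2\ge\sum_c\|Y_c\|^2-\frac1{2F}\Big(\sum_c\|Y_c\|\Big)^2\ge\frac1{2F}\Big(\sum_c\|Y_c\|\Big)^2.\tag{12}$$

*Each cluster has small weight.* Normalize $\|Y_c\|=1$, and take the reference $\phi_n=a_{nf_0}$ for some $f_0\in c$. Then $\sum_n\|Q_na_{nf}\|^2\le F^6$ for every $f\in c$. Put
$$G(w)=\|D_{\sqrt w}Y_c\|^2=\sum_kw^k\|(Y_c)_{(k)}\|^2 .$$

Assign the modes independently and uniformly to the sets $S_f$, $f\in c$. By (11), $Y_c$ is a signed sum of the tensors $\prod_{f\in J}\Pi_fY_c$ over nonempty $J\subseteq c$. For any $h\in J$,
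$$\Big\|D_{\sqrt2}\prod_{f\in J}\Pi_fY_c\Big\|^2\le\prod_{f\in J}\prod_{n\in S_f}\big(1+\|Q_na_{nf}\|^2\big)\cdot\|D_{\sqrt2}^{S_h^c}Y_c\|^2\le e^{F^7}\|D_{\sqrt2}^{S_h^c}Y_c\|^2 .$$
The last squared norm has expectation $G(2-1/|c|)\le G(2-1/F)$. Since $2-1/F\le2^{1-1/(2F)}$, the triangle and Jensen inequalities give
$$G(2)\le4^Fe^{F^7}G(2-1/F)\le4^Fe^{F^7}G(2)^{1-1/(2F)}.$$
Therefore $\log G(2)\le4F^8$. For $\theta=F^{-9}$, Jensen's inequality then gives
$$\|D_{e^\theta}Y_c\|^2=G(e^{2\theta})\le G(2)^{2\theta/\log2}\le e^4 .$$
Together with (12), this proves Proposition 3. $\square$
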